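# Locating Latent Common Causes without Computing Causal Paths: Sample Sizes for Linear Gaussian Models with Sparse Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhardt and Scheines showed that, in the large sample limit, $N$ single-variable experiments locate the latent common causes in a linear model over $N$ variables. We ask how much data this takes. We consider acyclic linear Gaussian models whose error covariance has eigenvalues in a fixed positive interval and nonzero entries bounded away from zero. The directed graph and its coefficients are otherwise unrestricted. An intervention either randomizes a variable at its natural scale or shifts it by a unit amount. If the sample sizes are fixed in advance, $\Theta(\sqrt{N\log N})$ observations per experiment are sufficient and in the worst case necessary. The algorithm estimates no edge, and no sample size suffices to decide even an edge of coefficient 1 throughout the class. If observations are allocated adaptively, an exponential-time algorithm needs only $O(\log^4N)$ per experiment on average, and $\Omega(\log N)$ are necessary.

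## 1 INTRODUCTION

Suppose a laboratory perturbs several thousand genes, one at a time, and records the expression of all of them. It wants to know which pairs of genes share a regulator that was not measured. A correlation between two genes does not settle the matter, since it may be due to paths through measured genes. The natural remedy is to work out these paths, subtract their contribution, and see what is left. In *Causal Path Computation*, Eberhardt and Scheines show that this can be done:

**Theorem 1.1** (Eberhardt and Scheines, Large Sample Limit). *In a linear model over $N$ observed variables, one experiment on each variable determines the directed graph and the confounded pairs. In the worst case, fewer single-variable experiments do not.*

The theorem counts experiments. The laboratory also pays for each cell, and may have far fewer cells per experiment than genes. Eberhardt and Scheines expect the search for latent variables to be the statistically delicate half of their procedure, because it must account for the small contributions of long paths.

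Later work has kept their order of proceeding. Hyttinen et al. (2012) allow cycles, and obtain the error covariance from the estimated edge coefficients. Kocaoglu et al. (2017) drop linearity, and again find the observed graph before the latent variables. Finite sample results have mainly concerned edges. Hütter and Rigollet (2019) give rates for sparse graphs with independent errors, and Xu and Zhang (2026) give instance-dependent bounds for learning a weighted acyclic graph adaptively. Hou et al. (2026) infer ancestral graphs from single-variable interventions with asymptotic error control. We know of no earlier bound on the sample size for locating confounded pairs that holds uniformly over the directed graph.

So must one pay for the edges in order to find the latent common causes? For the models defined below one need not. We give the exact order of the cost for fixed designs, and its order up to logarithmic factors for adaptive ones.

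## 2 TESTING FOR OVERLAP IN RESPONSES

The model is $X=BX+e$, where $e\sim\mathcal N(0,\Omega)$ and the graph of $B$ is acyclic. The pair $X_j,X_k$ is *confounded* if $\Omega_{jk}\ne0$. This is the residual covariance that Eberhardt and Scheines attribute to a latent common cause. Let
$$T=(I-B)^{-1},\qquad \Sigma=T\Omega T^\top,\qquad G=\Omega^{-1}.$$
The column $T_j$ lists the total effects of $X_j$, and $T_{jj}=1$. We write $u_j$ for the $j$th coordinate vector and $\|\cdot\|$ for the Euclidean or operator norm.

**Definition 2.1** (Model Class). *Fix $\kappa\ge3$ and $0<\beta\le1/3$. The class $\mathcal M_N$ contains the models over $N$ variables in which all eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$ and $|\Omega_{jk}|\ge\beta$ for every confounded pair.*

Each row of $\Omega$ has norm at most $\kappa$, and hence at most $d=\lfloor\kappa^2/\beta^2\rfloor+1$ nonzero entries. So confounding is sparse. The directed graph may be complete, its coefficients may be arbitrarily large or small, and its paths may cancel. The causal order is unknown.

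**Definition 2.2** (Experiments and Designs). *A unit of experiment $\mathcal E_j$ draws a fair sign $c$, intervenes on $X_j$, and records $c$ and all of $X$.*

- *An edge-breaking intervention sets $X_j=\alpha_jc$, where $\alpha_j$ is a given number within a factor 2 of the passive standard deviation $s_j=\sqrt{\Sigma_{jj}}$.*
- *A soft intervention adds $\alpha_jc$ to the equation for $X_j$, where $\alpha_j=1$.*

*A passive unit is a draw from $\mathcal N(0,\Sigma)$. In a fixed design the number of units in each experiment is a deterministic number chosen before any data are seen. An adaptive design may use earlier data and randomness to choose each unit's experiment.*

All results hold for either kind of intervention. Constants depend only on $\kappa$ and $\beta$, and $N$ is sufficiently large in terms of these.

**Theorem 2.3** (Fixed Design, Sufficient). *Given $O(N)$ passive units and $O(\sqrt{N\log N})$ units of each experiment, a polynomial-time algorithm returns exactly the confounded pairs, with probability at least $1-1/N$, in every model in $\mathcal M_N$.*

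**Theorem 2.4** (Fixed Design, Necessary). *Suppose a fixed design has at most $N\sqrt{N\log N}/4000$ experimental units in total. Then no test distinguishes the models in $\mathcal M_N$ with no confounded pair from those with exactly one, with error probability at most $1/3$ in each model. This remains true if the test is given $\Sigma$, all edge coefficients lie in $[-1,1]$, and all passive variances lie in $[1,2]$.*

For the number of experiments, adaptivity is of no help in the worst case. For the number of units it saves a factor of nearly $\sqrt N$:

**Theorem 2.5** (Adaptive Design). *An adaptive, exponential-time algorithm that uses $O(N\log^4N)$ units in total returns exactly the confounded pairs, with probability at least $1-1/N$, in every model in $\mathcal M_N$. Every adaptive algorithm that succeeds with probability $2/3$ throughout $\mathcal M_N$ needs a budget of $\Omega(N\log N)$ units.*

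Our starting point is the identity
$$T^\top\Sigma^{-1}T=G. \tag{1}$$
The overlap $T_j^\top\Sigma^{-1}T_k$ between the responses to two interventions is thus the same for every directed graph. An overlap can be estimated from about $\sqrt N$ units, long before either response is known accurately. The corresponding fact is familiar in two-sample testing (Bai and Saranadasa 1996, Chen and Qin 2010) and in the estimation of residual variance (Kong and Valiant 2018).

### 2.1 EXAMPLE

Let $X_2=bX_1+e_2$, where the two errors have unit variance and correlation $\varrho$. The responses are $T_1=(1,b)^\top$ and $T_2=(0,1)^\top$. Their overlap is $-\varrho/(1-\varrho^2)$, whatever $b$ is.

To see why it matters that the edges drop out, take four independent standard errors and a large number $\gamma$. Let
$$X_1=e_1,\qquad X_2=\gamma X_1+e_2,\qquad X_3=X_2-\gamma X_1+e_3,$$
and compare the two equations
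$$X_4=X_2+X_3+e_4,\qquad X_4=X_1+(1-\tfrac1\gamma)X_2+(1+\tfrac1\gamma)X_3+e_4.$$
Both models lie in $\mathcal M_4$, and they admit the same amplitudes $\alpha_j$. Only the second has an edge $X_1\to X_4$.

The right-hand sides differ by $(X_3-X_2+\gamma X_1)/\gamma$. This equals $e_3/\gamma$ except in $\mathcal E_3$, where it equals $(\alpha_3c-e_2)/\gamma$ or $(e_3+c)/\gamma$. So each unit contributes at most $5/\gamma^2$ to the Kullback–Leibler divergence between the models. By the chain rule and Pinsker's inequality, even an adaptive procedure needs $\Omega(\gamma^2)$ units to distinguish them. Since $\gamma$ is arbitrary, no sample size decides an edge of coefficient 1 throughout the class.

## 3 ALGORITHMS

Both algorithms begin by standardizing the responses. A unit of $\mathcal E_j$ can be written as
$$X=X^\circ+\zeta T_j, \tag{2}$$
where $X^\circ\sim\mathcal N(0,\Sigma)$ is independent of $c$. Here $\zeta=c$ for a soft intervention, and $\zeta=\alpha_jc-X_j^\circ$ for an edge-breaking one. Indeed, adding a multiple of $T_j$ disturbs only the $j$th equation, and $T_{jj}=1$.

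**Definition 3.1** (Standardized Response). *Let $\hat\Sigma$ be the average of $XX^\top$ over the passive units. The standardized response of a unit of $\mathcal E_j$ is $Z=\hat\Sigma^{-1/2}cX/\alpha_j$. Let $Q=\hat\Sigma^{-1/2}T$.*

For an order $\pi$ of the variables and a positive definite matrix $A$, let $L_\pi(A)$ be its Cholesky factor. Thus $L_\pi(A)$ is lower triangular in the order $\pi$, has positive diagonal, and satisfies $L_\pi(A)L_\pi(A)^\top=A$.

**Lemma 3.2** (Standardization). *Fix a constant $0<\eta\le1/(2\kappa)$ and a causal order $\pi$ of the true model. With $O(N)$ passive units, the following hold with probability at least $1-e^{-N}$:*

1. *$\|Q^\top Q-G\|\le\eta$. In particular, the eigenvalues of $Q^\top Q$ lie in $[1/(2\kappa),2\kappa]$.*
2. *Given $\hat\Sigma$, a standardized response in $\mathcal E_j$ is Gaussian with mean $Q_j$ and covariance at most $32\kappa I$.*
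3. *$\|\hat\Sigma^{-1/2}L_\pi(\hat\Sigma)L_\pi(\Omega)^{-1}-Q\|\le\eta$.*

*Proof.* Let $L=L_\pi(\Omega)$. With $M$ passive units, $\hat\Sigma=TLWL^\top T^\top$, where $MW$ is a standard Wishart matrix. Let $V=L_\pi(W)$.

By Bartlett's decomposition (Muirhead 1982, Theorem 3.2.14), $\sqrt M\,V$ has independent entries. They are standard normal below the diagonal, and the $i$th diagonal entry is distributed as $\chi_{M-i+1}$. An $N\times N$ matrix with independent entries, each zero or standard normal, has norm $O(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.4.5). Together with Gaussian concentration on the diagonal, this gives $\|V-I\|=O(\sqrt{N/M})$ with probability at least $1-e^{-N}$.

We have $Q^\top Q=L^{-\top}W^{-1}L^{-1}$ and $G=L^{-\top}L^{-1}$. Uniqueness of the Cholesky factor gives $L_\pi(\hat\Sigma)=TLV$, so the difference in part 3 is $QL(V-I)L^{-1}$. Taking $M/N$ to be a large constant proves parts 1 and 3, and also gives $\Sigma\preceq2\hat\Sigma$.

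By (2) and the symmetry of $X^\circ$, the vector $cX/\alpha_j$ is Gaussian with mean $T_j$. In the soft case its covariance is $\Sigma$. In the edge-breaking case its noise is $c(X^\circ-X_j^\circ T_j)/\alpha_j$. If $v^\top\Sigma v=1$, then $|v^\top T_j|\le\sqrt{G_{jj}}\le\sqrt\kappa$ by (1). Also $s_j^2\ge1/\kappa$. The inner product of the noise with $v$ therefore has standard deviation at most $(1+s_j\sqrt\kappa)/\alpha_j\le4\sqrt\kappa$. So the covariance is at most $16\kappa\Sigma\preceq32\kappa\hat\Sigma$, which proves part 2. ∎

For the rest of this section we condition on a passive sample with these properties.

### 3.1 FIXED DESIGN

Let $\Lambda=d\kappa$, which bounds the $\ell_1$ norm of every row of $\Omega$, and take $\eta=\beta/(10\Lambda^2)$. Step 3 below is the constrained $\ell_1$ inversion of Cai et al. (2011).

**Algorithm 3.3** (Response Overlap).

1. *Take $2n$ units of each $\mathcal E_j$, where $n=\lceil C\sqrt{N\log N}\rceil$. Let $\bar Z_j$ and $\bar Z_j'$ be the mean standardized responses of the two halves.*
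2. *Set $\hat G_{jk}=\langle\bar Z_j,\bar Z_k'\rangle$ for all $j,k$.*
3. *For each $k$, let $\hat\omega_k$ minimize $\|\omega\|_1$ subject to $\|\hat G\omega-u_k\|_\infty\le2\eta\Lambda$.*
4. *Report the pairs $j<k$ with $|(\hat\omega_k)_j|>\beta/2$.*

*Proof of Theorem 2.3.* Write $\bar Z_j=Q_j+g$ and $\bar Z'_k=Q_k+g'$. The noise vectors $g,g'$ are independent, also when $j=k$, and have covariance at most $32\kappa I/n$. We have
$$\hat G_{jk}-\langle Q_j,Q_k\rangle=\langle g,Q_k\rangle+\langle\bar Z_j,g'\rangle.$$
With probability at least $1-N^{-5}$, $\|\bar Z_j\|=O(1+\sqrt{N/n})$. Both terms on the right are centered Gaussian, the second conditionally on $\bar Z_j$. Hence, with probability $1-O(N^{-3})$, their sum is
$$O\Big(\sqrt{\tfrac{\log N}{n}}+\tfrac{\sqrt{N\log N}}{n}\Big)$$
for all pairs at once. For large $C$ this is at most $\eta$, so every entry of $\hat G-G$ is at most $2\eta$ in absolute value.

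The true column $\Omega u_k$ is then feasible in step 3, and so $\|\hat\omega_k\|_1\le\Lambda$. It follows that
$$\|G\hat\omega_k-u_k\|_\infty\le\|(G-\hat G)\hat\omega_k\|_\infty+\|\hat G\hat\omega_k-u_k\|_\infty\le4\eta\Lambda.$$
Multiplying by $\Omega$ gives $\|\hat\omega_k-\Omega u_k\|_\infty\le4\eta\Lambda^2<\beta/2$. ∎

### 3.2 ADAPTIVE DESIGN

The adaptive algorithm looks for linear combinations of the variables that respond to essentially one intervention only.

**Definition 3.4** (Defect). *The defect of a vector $f$ for the index $k$ is $\|Q^\top f-u_k\|$.*

For passive data, $f^\top\hat\Sigma^{-1/2}X=(Q^\top f)^\top e$. A vector of small defect thus approximately recovers the error $e_k$. Put $\delta=\beta/(20\kappa)$. We will choose $\eta\le\delta/(60\kappa)$.

Suppose that for every $k$ we have a vector $f_k$ of defect at most $\delta$. The matrix $H=(Q^\top Q)^{-1}$ satisfies $\|H\|\le2\kappa$ and $\|H-\Omega\|\le2\kappa^2\eta$. Since $\langle f_j,f_k\rangle=(Q^\top f_j)^\top H(Q^\top f_k)$,
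$$|\langle f_j,f_k\rangle-\Omega_{jk}|\le6\kappa\delta+2\kappa^2\eta<\beta/2. \tag{3}$$
So it suffices to find such vectors. This takes three lemmas.

The first says that a nearly linear budget estimates most responses in any set we choose. It uses acyclicity through the familiar description of a Gaussian model by its covariance and an order (see van de Geer and Bühlmann 2013).

**Lemma 3.5** (Fitting). *For any nonempty set $A$ of indices, $O(N\log N)$ fresh units yield vectors $\hat Q_j$, $j\in A$, of norm at most $\sqrt{2\kappa}$, such that with probability at least $1-N^{-3}$,*
$$\sum_{j\in A}\|\hat Q_j-Q_j\|^2\le16\eta^2|A|.$$

*Proof.* Let $\mathcal Q$ consist of the matrices
$$Q'=\hat\Sigma^{-1/2}L_\pi(\hat\Sigma)L_\pi(\Omega')^{-1}.$$
Here $\pi$ is any order. The matrix $\Omega'$ is symmetric, has eigenvalues in $[1/(2\kappa),2\kappa]$, has at most $d$ nonzero entries per row, and has entries that are multiples of $1/N$. Then $\log|\mathcal Q|=O(N\log N)$. The matrix $\hat\Sigma^{-1/2}L_\pi(\hat\Sigma)$ is orthogonal, so $\|Q'\|\le\sqrt{2\kappa}$.

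We claim that some $Q^*\in\mathcal Q$ has $\|Q^*-Q\|\le2\eta$. Rounding the entries of $\Omega$ changes it by at most $\sqrt{d/N}$ in Frobenius norm. Along the segment from $\Omega$ to its rounding, differentiating $\Omega'=LL^\top$ gives
$$L^{-1}\dot L+(L^{-1}\dot L)^\top=L^{-1}\dot\Omega'L^{-\top}.$$
As $L^{-1}\dot L$ is triangular, $\|L^{-1}\dot L\|_F\le2\kappa\|\dot\Omega'\|_F$. Thus $L^{-1}$ changes by at most $(2\kappa)^{3/2}\sqrt{d/N}\le\eta$. Part 3 of Lemma 3.2 proves the claim.

Take $n=\lceil CN\log N/|A|\rceil$ units of each $\mathcal E_j$ with $j\in A$. Write their mean standardized responses as $Q_j+\Xi_j$. Let $\hat Q\in\mathcal Q$ be the least squares fit to these means. A subscript $A$ will denote the Frobenius norm or inner product on the columns in $A$.

Put $t=\eta\sqrt{|A|}$. Except with probability $|\mathcal Q|e^{-nt^2/(64\kappa)}\le N^{-3}$,
$$\langle\Xi,Q'-Q^*\rangle_A\le t\|Q'-Q^*\|_A\qquad\text{for all }Q'\in\mathcal Q.$$
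Let $x=\|\hat Q-Q\|_A$ and $y=\|Q^*-Q\|_A\le2t$. Since $\hat Q$ fits at least as well as $Q^*$, we get $x^2\le y^2+2t(x+y)$. Hence $x\le y+2t\le4t$. ∎

The lemma does not say which estimates are the good ones. A defect, however, can be checked, because its coordinates are linear in the responses and can be sampled one at a time. We sample at every scale, as in Levin's work investment strategy (see Goldreich 2017). One set of units serves all candidates.

**Lemma 3.6** (Checking). *Consider a list of $N^{O(1)}$ pairs $(k,f)$ with $\|f\|=O(1)$. With $O(N\log^3N)$ fresh units, and with probability at least $1-N^{-3}$, one can accept every pair of defect at most $\delta/20$ and reject every pair of defect greater than $\delta$.*

*Proof.* Let $\lambda_s=2^{-s}$ for $0\le s\le J$, where $J$ is the least integer with $N\lambda_J^2\le\delta^2/18$. At level $s$, draw $m_s=\lceil CN\lambda_s^2\log N\rceil$ indices independently and uniformly. For each drawn index $i$, take $\lceil C\lambda_s^{-2}\log N\rceil$ units of $\mathcal E_i$, with mean standardized response $\bar Z$. There are $O(\log N)$ levels, and each costs $O(N\log^2N)$ units.

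Fix a pair and let $v=Q^\top f-u_k$. Estimate $v_i$ by $\langle f,\bar Z\rangle-\mathbf 1[i=k]$. For large $C$, with probability at least $1-N^{-4}$, every estimate at level $s$ has error at most $\lambda_s$, for all levels and pairs.

Flag a draw if its estimate has absolute value at least $2\lambda_s$. Give each flag at level $s$ the weight $N\lambda_s^2/m_s$. Accept the pair if its total weight $F$ is less than $\delta^2/144$.

When the estimates are accurate, $F^-\le F\le F^+$, where $F^-$ counts the draws with $|v_i|\ge3\lambda_s$ and $F^+$ those with $|v_i|\ge\lambda_s$, with the same weights. If $\|v\|\le\delta/20$, then
$$\mathbb EF^+=\sum_i\sum_s\lambda_s^2\,\mathbf 1[\lambda_s\le|v_i|]\le\tfrac43\|v\|^2\le\delta^2/300.$$

Now suppose $\|v\|>\delta$. If some $|v_i|\ge3$, then $\mathbb EF^-\ge1$. Otherwise, each $i$ with $|v_i|\ge3\lambda_J$ contributes at least $v_i^2/36$. So in either case
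$$\mathbb EF^-\ge(\delta^2-9N\lambda_J^2)/36\ge\delta^2/72.$$

Both $F^+$ and $F^-$ are sums of independent terms in $[0,1/(C\log N)]$. By Chernoff's bounds, the relevant sum falls on the wrong side of $\delta^2/144$ with probability $N^{-\Omega(C)}$. A union bound over the list completes the proof. ∎

The vector $Q\Omega u_k$ has defect at most $\kappa\eta$. It is a combination of the responses indexed by $D_k=\{l:\Omega_{lk}\ne0\}$. This set is unknown, but it can be reached from $k$ by following large overlaps.

**Lemma 3.7** (Connection). *Let $\tau=\beta/(d\kappa^2)$. The graph on $D_k$ that joins $j$ and $l$ when $|G_{jl}|\ge\tau$ is connected.*

*Proof.* Otherwise split $D_k$ into nonempty sets $D\ni k$ and $D'$ with no edge between them. For $\omega=\Omega u_k$, the equation $G\omega=u_k$ gives
$$G_{D'D'}\,\omega_{D'}=-G_{D'D}\,\omega_D.$$
The left side has norm at least $\beta/\kappa$. The right side has norm less than $\tau d\kappa=\beta/\kappa$, a contradiction. ∎

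**Algorithm 3.8** (Fit and Check). *Start with $A=\{1,\dots,N\}$. Repeat the following while $A$ is nonempty, for at most $\lfloor\log_2N\rfloor+1$ rounds.*

1. *Set $A_1=A$. For $t=1,\dots,d$:*
   - *(a) Apply Lemma 3.5 to $A_t$, obtaining vectors $\hat Q_j^t$.*
   - *(b) Take $\lceil C\log N\rceil$ fresh units of every $\mathcal E_l$, with mean standardized response $\bar Z_l$. Form $A_{t+1}$ by adding to $A_t$ every $l$ such that $|\langle\hat Q_j^t,\bar Z_l\rangle|\ge\tau/2$ for some $j\in A_t$.*
2. *List all pairs $(k,f)$ where $k\in A$ and $f$ is a combination of at most $d$ of the vectors $\hat Q_j^d$, with coefficients in $[-2\kappa,2\kappa]$ that are multiples of $1/N$.*
3. *Apply Lemma 3.6. For each $k$ that has an accepted pair, store one accepted vector as $f_k$ and remove $k$ from $A$.*

*If $A$ is empty, report the pairs $j<k$ with $|\langle f_j,f_k\rangle|>\beta/2$.*

*Proof of the upper bound in Theorem 2.5.* Each round costs $O(N\log^3N)$ units. Let $K=1+64\kappa^2/\tau^2$. Choose a constant $\rho>0$, and then $\eta>0$, so that
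$$\sqrt{2\kappa}\,\rho\le\min\Big(\frac\tau8,\frac{\delta}{60d\kappa}\Big),\qquad \eta\le\min\Big(\frac\tau8,\frac\delta{60\kappa}\Big),\qquad \frac{16dK^d\eta^2}{\rho^2}\le\frac1{2d}.$$

With probability at least $1-1/N$, all applications of Lemmas 3.2, 3.5 and 3.6 succeed, and every inner product in step 1(b) is within $\tau/4$ of $\langle\hat Q_j^t,Q_l\rangle$. We show that in this event every round removes at least half of $A$.

An index $l$ added on account of $j$ has $|\langle\hat Q_j^t,Q_l\rangle|\ge\tau/4$. Since $\|Q^\top\hat Q_j^t\|\le2\kappa$, each $j$ adds at most $K-1$ indices. Hence $|A_t|\le K^d|A|$.

Call $j$ *spoiled* if, for some $t\le d$, $j\in A_t$ and $\|\hat Q_j^t-Q_j\|>\rho$. By Lemma 3.5 and the choice of $\eta$, at most $|A|/(2d)$ indices are spoiled. Each lies in at most $d$ of the sets $D_k$. So for at least half of the $k\in A$, the set $D_k$ contains no spoiled index. Fix such a $k$.

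For $j\in D_k\cap A_t$ and every $l$,
$$|\langle\hat Q_j^t,Q_l\rangle-G_{jl}|\le\sqrt{2\kappa}\,\rho+\eta\le\tau/4.$$
So $A_{t+1}$ contains every $l$ with $|G_{jl}|\ge\tau$. Lemma 3.7 and $|D_k|\le d$ now give $D_k\subseteq A_d$.

The list therefore contains $f=\sum_{l\in D_k}\omega_l\hat Q_l^d$, where $\omega_l$ is $\Omega_{lk}$ rounded. Its defect is at most
$$\|Q\|\,\|f-Q\Omega u_k\|+\kappa\eta\le\sqrt{2\kappa}\,d\kappa\rho+2\kappa d/N+\kappa\eta\le\delta/20.$$
So $k$ is removed.

At the end $A$ is empty, and every stored vector has defect at most $\delta$. By (3), the output is correct. ∎

## 4 LOWER BOUNDS

We compare a reference model, marked $0$, with alternatives $\theta$ that have the same $\Sigma$ and the same amplitudes. Passive data are then of no use. We also reveal the displacement $\zeta$ in (2) for every unit, which can only help a test. The pairs $(c,\zeta)$ have the same law in all these models.

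Realize all the models on one vector $X^\circ\sim\mathcal N(0,\Sigma)$, with errors $e^\theta=(I-B^\theta)X^\circ$. Define the random variables
$$\Delta_v^\theta=(G^\theta e^\theta)_v-(G^0e^0)_v.$$

**Lemma 4.1** (Second Moment). *In a fixed design, condition on all pairs $(c,\zeta)$. Let $w_v$ be the sum of $\zeta^2$ over the units of $\mathcal E_v$, and let $\mathcal L_\theta$ be the likelihood ratio of $\theta$ to the reference model. Then*
$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]=\exp\Big(\sum_vw_v\operatorname{Cov}(\Delta_v^\theta,\Delta_v^{\theta'})\Big).$$

*Proof.* Multiply (2) by $\Sigma^{-1/2}$. Passing to model $\theta$ translates a unit of $\mathcal E_v$ by $\zeta z^\theta$, where $z^\theta=\Sigma^{-1/2}(T_v^\theta-T_v^0)$.

In the soft case the conditional noise is standard Gaussian. In the edge-breaking case the conditioning fixes $X_v^\circ$, and the noise is standard Gaussian on the hyperplane orthogonal to $\Sigma^{1/2}u_v$. This hyperplane contains $z^\theta$, since $T^\theta_{vv}=T^0_{vv}=1$.

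In both cases the unit contributes the factor $\exp(\zeta^2\langle z^\theta,z^{\theta'}\rangle)$. Finally, $T^\top\Sigma^{-1}X^\circ=Ge$ in every model. Hence $\Delta_v^\theta=\langle z^\theta,\Sigma^{-1/2}X^\circ\rangle$, and the inner product equals the stated covariance. ∎

We use the lemma in the standard way for sparse mixtures (see Baraud 2002). Suppose its average over independent draws of $\theta$ and $\theta'$ tends to 1. Then the chi-square divergence of the mixture from the reference model tends to 0. For any test, the error under the reference model and the average error under the alternatives then sum to at least $1-o(1)$.

*Proof of Theorem 2.4.* At least half of the variables receive at most $n=\sqrt{N\log N}/2000$ units each. Put
$$m=\lfloor\sqrt{N\log N}/10\rfloor,\qquad\varepsilon=m^{-1/2}.$$
Among these variables choose $h=2\lfloor m/2\rfloor$ *hubs*, grouped into disjoint pairs, and $\ell=\lfloor N/3\rfloor$ *leaves*. All other variables are isolated standard normals. In the following definitions we write $X$ for $X^\circ$.

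*The reference model.* The hubs are independent standard normals. Each leaf is
$$X_a=\varepsilon\sum_{k\text{ a hub}}X_k+\xi_a,$$
with independent standard normal errors $\xi_a$. Thus $\Omega=I$, and all variances lie in $[1,2]$.

*The alternatives.* An alternative $\theta=(P,S)$ consists of one of the hub pairs $P=\{j,k\}$ and a set $S=\{a_1<\dots<a_m\}$ of leaves. Its causal order is: the hubs outside $P$, then $S$, then $P$, then the other leaves. Put
$$U=X_j+X_k,\qquad R_i=X_{a_i}-\varepsilon\sum_{l\text{ a hub},\ l\notin P}X_l=\varepsilon U+\xi_{a_i}.$$
Given $R_1,\dots,R_i$, the variable $U$ has precision $p_i=\frac12+i\varepsilon^2$ and mean $U_i=(\varepsilon/p_i)\sum_{t\le i}R_t$. Define new errors
$$e_{a_i}=R_i-\varepsilon U_{i-1},\qquad e_j=X_j-U_m/2,\qquad e_k=X_k-U_m/2,$$
and keep all other errors. Each new error is its variable minus a combination of earlier variables. So this defines an acyclic model with the same $\Sigma$. Its new edge coefficients are $\varepsilon^2/p_{i-1}$, $\varepsilon/(2p_{i-1})$, $\varepsilon/3$ and $-1/3$, all in $[-1,1]$.

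The $e_{a_i}$ are the innovations of the sequence $R_i$. They are independent, with variances $p_i/p_{i-1}\in[1,3]$. The sum $e_j+e_k=U-U_m$ has variance $2/3$, and the difference $e_j-e_k=X_j-X_k$ has variance 2. These two are independent of each other and of all the other errors. So $\Omega^\theta$ is diagonal apart from the block
$$\begin{pmatrix}2/3&-1/3\\-1/3&2/3\end{pmatrix}=\begin{pmatrix}2&1\\1&2\end{pmatrix}^{-1}.$$
The alternative lies in $\mathcal M_N$, and $P$ is its only confounded pair.

*The second moment.* Substituting $U-U_i=(U/2-\varepsilon\sum_{t\le i}\xi_{a_t})/p_i$ gives
$$\Delta_j^\theta=\Delta_k^\theta=-\varepsilon\sum_{a\in S}\xi_a,\qquad \Delta_{a_i}^\theta=\frac{\varepsilon}{p_i}\Big(\frac U2-\varepsilon\sum_{t\le i}\xi_{a_t}\Big).$$
All other $\Delta_v^\theta$ vanish.

Take two alternatives. Let $r=|S\cap S'|$, and let $\iota$ be the indicator of $P=P'$. All covariances in Lemma 4.1 are nonnegative. Those of the hubs sum to $2\iota r/m$. Since $p_i\ge1/2$, each of the $r$ common leaves contributes at most $(4/m)(\iota/2+r/m)$. Thus
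$$\sum_v\operatorname{Cov}(\Delta_v^\theta,\Delta_v^{\theta'})\le\frac{4\iota r}{m}+\frac{4r^2}{m^2}.$$

Every unit on a hub or leaf $v$ has $\zeta^2\le16+2(X_v^\circ)^2$. A chi-square tail bound shows that, with probability $1-Ne^{-\Omega(n)}$, all hubs and leaves have $w_v\le24n\le m/8$. For such displacements,
$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]\le\exp\Big(\frac{\iota r}2+\frac{r^2}{2m}\Big). \tag{4}$$

Now draw $\theta$ and $\theta'$ independently and uniformly. Then $r$ is hypergeometric and independent of $\iota$. Its moment generating function is at most that of the corresponding binomial (Hoeffding 1963, Theorem 4). So
$$\mathbb Ee^r\le\exp\big((e-1)m^2/\ell\big)\le N^{0.06}.$$
Since $r\le m$, the case $\iota=1$ contributes at most $(2/h)N^{0.06}=o(1)$ to the average of (4). For $\iota=0$, split according to whether $r\le m^{1/4}$:
$$\mathbb Ee^{r^2/(2m)}\le e^{1/(2\sqrt m)}+e^{-m^{1/4}/2}\,\mathbb Ee^r=1+o(1).$$
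These bounds are uniform over the displacements retained, and the others have probability $o(1)$ in every model. So the two error probabilities sum to at least $1-o(1)$, and they cannot both be at most $1/3$. ∎

*Proof of the lower bound in Theorem 2.5.* Let $n=\lfloor(\log N)/20\rfloor$, and suppose an algorithm succeeds with a budget of $Nn/10$ units. Take $B=0$ and $\Omega=I$ as the reference model. Under it, some experiment $\mathcal E_j$ receives at most $n/10$ units in expectation.

For $k\ne j$, let alternative $k$ have $e_k=X_k-X_j/2$ and $e_l=X_l$ for $l\ne k$. It lies in $\mathcal M_N$, has $\Sigma=I$, and confounds $X_j$ with $X_k$. Only $\mathcal E_j$ has a different law from the reference model, and $\Delta_j^k=X_k/2$.

Modify the algorithm so that it stops and reports confounding if it asks for more than $n$ units of $\mathcal E_j$. By Markov's inequality, its error is at most $1/3+1/10$ under the reference model. Under each alternative it misses the confounding with probability at most $1/3$.

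The modified algorithm sees only the first $n$ units of $\mathcal E_j$, together with independent data whose law is the same in all the models. As before, $w_j\le24n$ with probability $1-o(1)$. For uniform $k$, Lemma 4.1 bounds the chi-square divergence by $e^{6n}/(N-1)=o(1)$. So the errors must sum to at least $1-o(1)$, a contradiction. ∎

## 5 DISCUSSION

Long paths are not what makes latent variables hard to find in these models. The upper bounds do not depend on the number, length or strength of the paths. The difficulty in Theorem 2.4 comes from many weak edges whose directions are uncertain. Reversing any one of them is almost invisible, but reversing about $\sqrt{N\log N}$ of them changes whether a pair needs a strong latent common cause.

Algorithm 3.3 uses less than we have assumed. The matrix $\hat G$ is unchanged if every measurement $X$ is replaced by the same invertible linear mixture of its coordinates. So the algorithm also works when only an unknown mixture is recorded. For soft interventions its proof needs only that $I-B$ is invertible, and therefore allows cycles. The adaptive algorithm does use acyclicity, in the count of candidates in Lemma 3.5.

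Several questions remain open. The eigenvalue bound excludes a latent variable that acts strongly on a growing number of observed variables. Our constants are not optimized, and those in the adaptive upper bound grow at least exponentially with $d$. The two adaptive bounds differ by a factor of $\log^3N$, and we do not know whether a nearly linear budget can be achieved in polynomial time. Lastly, Theorem 2.4 concerns deterministic allocations. It does not cover allocations that are random but independent of the data.

## 6 CONCLUSION

In acyclic linear Gaussian models with well-conditioned errors and confounding bounded away from zero, the confounded pairs can be found from samples too small to determine the edges. With single-variable interventions at the scales of Definition 2.2, the optimal fixed design uses $\Theta(N^{3/2}\sqrt{\log N})$ units in total. The optimal adaptive design uses $N$ units up to logarithmic factors. The $N$ experiments of Eberhardt and Scheines can thus be run with only polylogarithmically many units each on average, but not if their sizes are fixed beforehand.
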